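\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\norm}[1]{\lVert#1\rVert}

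\title{Gain on Both Sides: Minimax Optimal Laplacian Eigenmaps\\ by Nystr\"om Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nystr\"om sampling is known to reduce the size of kernel PCA at no statistical cost. We show that in manifold learning it also improves the statistical rate. Given $n$ points from an $s$ times differentiable density on an unknown $d$-dimensional manifold, we restrict the eigenproblem of a graph with $O(n)$ edges to the span of $m\asymp n^{d/(2s+d)}$ kernel functions, with no penalty. The result estimates the eigenfunctions of the weighted Laplacian at the rate $n^{-s/(2s+d)}$ in $H^1$ and, for $s\ge2$ and $d\ge3$, at the rate $n^{-(s+1)/(2s+d)}$ in $L^2$. Both rates are minimax optimal, even among estimators that know the manifold. Up to a logarithmic factor, no kernel and no rule for selecting landmarks attains them with fewer landmarks. We also prove that for $d\ge3$ the exact eigenvectors of a graph Laplacian can have $L^2$ error at least of order $n^{-2/(d+2)}$ at every bandwidth. The subsampled method is therefore polynomially more accurate than the exact one.
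\end{abstract}

\section{Introduction}\label{sec:intro}
Approximations are usually introduced into a learning algorithm to save time or memory, and are then judged by how little accuracy they give up. For kernel methods, the Nystr\"om approximation \citep{WS01} often gives up nothing. In least squares regression, a small number of landmarks retains the optimal rate, and that number can serve as the regularization parameter \citep{RCR15}. Results of the same type are available for kernel $k$-means \citep{CR18} and for kernel PCA \citep{SSRR20,SS22}. \citet{SSRR20} ask how far the regularizing effect of subsampling extends outside supervised learning, and they name the spectral methods of graph and manifold learning as a case to be studied.

The basic such method is Laplacian eigenmaps \citep{BN03}. It computes the bottom eigenvectors of the Laplacian of a neighborhood graph, which estimate the eigenfunctions of a weighted Laplacian on the manifold that carries the data \citep{CGT22}. \citet{GLV25} proved that for twice differentiable densities the minimax rate in an $H^1$ loss is $n^{-2/(d+4)}$. They also showed that graph Laplacians attain it up to logarithmic factors under slightly stronger regularity. For a related family of operators on a \emph{known} manifold, \citet{CD25} found the minimax rates under higher smoothness. Landmark methods have long been used in this area \citep{FBCM04,LF19}. \citet[Section 6.2]{SW22} analyze one of them, and ask for the optimal spectral convergence rate and for an algorithm that achieves it.

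In this paper we apply the construction of \citet{SSRR20} to Laplacian eigenmaps: the empirical eigenproblem is restricted to the span of $m$ kernel functions centered at landmarks. We call the result NY-LE and prove three things.
\begin{enumerate}
\item NY-LE attains the minimax rates for eigenfunctions on an \emph{unknown} manifold, with no logarithmic loss. This holds in $H^1$ for every integer smoothness $s\ge1$, and in $L^2$ for $s\ge2$ and $d\ge3$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}). To our knowledge, no estimator was known to do so. For $s>d/2$ its eigenvalues are asymptotically normal around the true ones (Corollary~\ref{cor:clt}).
\item The number of landmarks it uses, $n^{d/(2s+d)}$, is necessary up to a logarithmic factor, whatever the kernel and the selection rule (Theorem~\ref{thm:lower}).
\item Exact Laplacian eigenmaps does not attain the optimal $L^2$ rate. With the same weight function, NY-LE can be more accurate by a power of $n$ (Theorem~\ref{thm:exact}).
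\end{enumerate}
The last point has a simple explanation. In the exact method the bandwidth of the graph must be small to control the bias and large to average out the noise. In NY-LE the landmarks do the averaging, so the bandwidth can be taken below the connectivity threshold.

Restricting a spectral problem to a landmark subspace is not a new idea. \citet{VC16} use it to approximate the exact graph eigenvectors. \citet{PB23}, \citet{CB24} and \citet{HJP23} dispense with the graph and work with gradients of kernel functions, taken in the ambient space or along known or estimated tangent spaces. NY-LE needs neither gradients nor tangent spaces, and our contribution is the sharp analysis. The proofs use classical tools from Galerkin eigenvalue approximation \citep{BO91} and kernel interpolation \citep{NWW05,NWW06,FW12}. The main new ingredient is a bound on the bias of the graph Dirichlet form that uses the smoothness of both of its arguments (Lemma~\ref{lem:bias}).

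Section~\ref{sec:notation} fixes notation, Section~\ref{sec:method} describes the method, and Section~\ref{sec:results} states the results. They are proved in Section~\ref{sec:proofs}, with the approximation theory deferred to the appendix.

\section{Definitions and Notation}\label{sec:notation}
We write $|\cdot|$ for the Euclidean norm and $a\wedge b=\min(a,b)$. On a compact submanifold $M\subset\R^D$, integrals are taken against the volume measure, and $\nabla$, $\mathrm{div}$ and $\Delta_M$ are the intrinsic operators. For an integer $j\ge0$,
\[
\norm{u}_j:=\norm{(I-\Delta_M)^{j/2}u}_{L^2(M)}
\]
is equivalent to the usual norm of the Sobolev space $H^j(M)$. In particular, $\norm{\cdot}_0$ is the $L^2$ norm and $\norm{\cdot}_1$ is the $H^1$ norm. We set $\norm{u}_{C^s}=\max_{j\le s}\sup|\nabla^ju|$, and for $v:M\to\R^p$,
\[
\norm{v}_{\Lip}=\sup_x|v(x)|+\sup_{x\ne y}\frac{|v(x)-v(y)|}{|x-y|}.
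\]
The empirical norm is given by $\norm{u}_{\Pb_n}^2=\frac1n\sum_{i=1}^nu(X_i)^2$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants. These, and the constants $c$ and $C$, may depend on the objects $M,k,\eta,q,s,\ell,B,\gamma$ introduced below. They do not depend on $n$, $m$, $\eps$ or on the density $\rho$ within its class $\mathcal P$. We write $A_n\lesssim_{\Pb}b_n$ if $A_n/b_n$ is bounded in probability as $n\to\infty$, uniformly over $\mathcal P$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-p})$ for every $p$, with the same uniformity.

\section{Laplacian Eigenmaps by Nystr\"om Sampling}\label{sec:method}
We first recall the population and empirical problems, and then define the Nystr\"om version.

\begin{assumption}\label{as:M}
$M$ is a compact, connected, $C^\infty$ submanifold of $\R^D$ of dimension $d\ge1$, without boundary. The data are i.i.d.\ with density $\rho$ on $M$.
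\end{assumption}
The estimator is given $d$ but not $M$. Under Assumption~\ref{as:M}, Euclidean and geodesic distances on $M$ are comparable, and a ball of radius $r\le\operatorname{diam}M$ has volume of order $r^d$.

\subsection{Population and Empirical Laplacian Eigenmaps}
The target is the weighted Laplacian $\Delta_\rho u=-\rho^{-1}\mathrm{div}(\rho^2\nabla u)$. In terms of the forms
\[
a(u,v)=\int_M\nabla u\cdot\nabla v\,\rho^2,\qquad b(u,v)=\int_Muv\,\rho,
\]
its eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and its $b$-orthonormal eigenfunctions $f_i$ satisfy $a(f_i,v)=\lambda_ib(f_i,v)$ for all $v\in H^1(M)$. We fix $\ell\ge1$ and write $(\lambda,f)=(\lambda_\ell,f_\ell)$.

\begin{assumption}\label{as:rho}
For an integer $s\ge1$ and some $B<\infty$, $\rho$ belongs to the class $\mathcal P$ of $C^s$ densities with
\[
\norm{\rho}_{C^s}\le B,\qquad \min_M\rho\ge 1/B,\qquad\min_{i\neq\ell}|\lambda_i-\lambda_\ell|\ge1/B .
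\]
\end{assumption}

\begin{definition}\label{def:weight}
A \emph{weight} is a bounded measurable function $\eta:[0,\infty)\to\R$ that vanishes outside $[0,1]$ and satisfies $\int_{\R^d}\eta(|z|)z_1^2\,dz=1$. For an even integer $q\ge2$, it has \emph{order} $q$ if $\int_0^1\eta(t)t^{d+1+2l}\,dt=0$ for all integers $l$ with $0<2l<q$.
\end{definition}
Every weight has order $2$. This includes the multiple of $\one_{[0,1]}$ that gives the usual neighborhood graph. As in density estimation, weights of higher order take both signs. One obtains them as polynomials in $t^2$ on $[0,1]$ by solving a nonsingular Gram system.

Given $X_1,\dots,X_n$ and a bandwidth $\eps>0$, put $\eta_\eps(x,y)=\eps^{-d-2}\eta(|x-y|/\eps)$. The graph Laplacian is the matrix $\bL$ with $(\bL\mathbf u)_i=\frac2{n-1}\sum_j\eta_\eps(X_i,X_j)(u_i-u_j)$. The empirical forms are
\[
a_n(u,v)=\frac1{n(n-1)}\sum_{i\ne j}\eta_\eps(X_i,X_j)\big(u(X_i)-u(X_j)\big)\big(v(X_i)-v(X_j)\big)
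\]
and $b_n(u,v)=\frac1n\sum_iu(X_i)v(X_i)$. Identifying a function with its values on the sample, we have $a_n(u,v)=b_n(\bL u,v)$. Exact Laplacian eigenmaps (LE) uses a nonnegative weight and returns the bottom eigenvectors of $\bL$.

\subsection{Approximate Laplacian Eigenmaps using the Nystr\"om Method}
\begin{assumption}\label{as:k}
$k$ is a strictly positive definite kernel on $\R^D$. The RKHS $\Hk$ of its restriction to $M$ is $H^\tau(M)$, with an equivalent norm, for an integer $\tau$ with $\tau\ge s+1$ and $\tau>d/2+1$.
\end{assumption}
The Mat\'ern kernel on $\R^D$ with smoothness parameter $\tau-d/2$ has this property for every $M$ in Assumption~\ref{as:M} \citep{FW12}. Choosing $k$ therefore requires no knowledge of $M$.

For distinct landmarks $\tilde X_1,\dots,\tilde X_m\in M$, let
\[
\Hk_m=\operatorname{span}\{k(\cdot,\tilde X_j):1\le j\le m\}.
\]
NY-LE finds the pairs $(\hat\lambda_i,\hat f_i)\in\R\times\Hk_m$, with $\hat\lambda_0\le\dots\le\hat\lambda_{m-1}$ and $b_n$-orthonormal $\hat f_i$, such that
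\begin{equation}\label{eq:nyle}
a_n(\hat f_i,v)=\hat\lambda_i\,b_n(\hat f_i,v)\qquad\text{for all }v\in\Hk_m .
\end{equation}
We write $(\hat\lambda,\hat f)=(\hat\lambda_\ell,\hat f_\ell)$. Let $\bK_{nm}=[k(X_i,\tilde X_j)]$ and $\bK_{mn}=\bK_{nm}^\top$. Substituting $\hat f_i=\sum_j\alpha_jk(\cdot,\tilde X_j)$ turns \eqref{eq:nyle} into the $m\times m$ problem
\[
\bK_{mn}\bL\bK_{nm}\boldsymbol\alpha=\hat\lambda_i\,\bK_{mn}\bK_{nm}\boldsymbol\alpha,
\]
which is well defined when $\bK_{nm}$ has rank $m$. Given a graph with $O(n)$ edges, it costs $nm$ kernel evaluations and $O(nm^2)$ operations, as Nystr\"om kernel PCA does. If all $n$ points are used as landmarks, it reduces to the eigenproblem of $\bL$.

\subsubsection{Choice of Landmarks}
We set aside a pilot sample of $\lceil m\log^2n\rceil$ observations, independent of $X_1,\dots,X_n$. In all our results its size is $o(n)$. The landmarks are drawn from it by the farthest point rule \citep{G85}: $\tilde X_1$ is the first pilot point, and $\tilde X_{j+1}$ is a pilot point at the largest Euclidean distance from $\{\tilde X_1,\dots,\tilde X_j\}$.

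\section{Computational vs.~Statistical Trade-Off: Main Results}\label{sec:results}
The first result bounds the error of NY-LE as a function of the number of landmarks. The sign of $\hat f$ is arbitrary, and upper bounds refer to a suitable choice of it. Define
\[
\Gamma=m^{-s/d}+\sqrt{m/n}+\eps^q,\qquad V_m=\sum_{i=1}^mi^{-2/d}.
\]

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:M}, \ref{as:rho} and \ref{as:k} hold, let $\eta$ have order $q$, and fix $\gamma>0$. There are constants $n_0$ and $m_0$ with the following property. If $n\ge n_0$, $m\ge m_0$ and
\begin{equation}\label{eq:range}
n^{-1/d}\le\eps\le n^{-\gamma}m^{-1/d},
\end{equation}
then NY-LE is well defined on an event $\Ev$ of probability at least $1-1/n$, and
\begin{align*}
(i)\quad&\E\big[\norm{\hat f-f}_1^2\one_\Ev\big]^{1/2}\lesssim\Gamma;\\
(ii)\quad&\E\big[\big(\norm{\hat f-f}_0^2+\norm{\hat f-f}_{\Pb_n}^2\big)\one_\Ev\big]^{1/2}\lesssim m^{-\frac{s+1}d}+\sqrt{\frac{V_m}n}+\eps^q+\Gamma\sqrt{\frac mn}\log^2n;\\
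(iii)\quad&\E\big[|\hat\lambda-\lambda|\one_\Ev\big]\lesssim n^{-1/2}+m^{-2s/d}+\frac mn+\eps^q .
\end{align*}
\end{theorem}

No negative power of $\eps$ appears in these bounds. The variance is governed by $m$ alone, which thus plays the role of a regularization parameter. Balancing the terms gives the following rates.

\begin{corollary}[Convergence rates]\label{cor:rates}
In Theorem~\ref{thm:upper} take $m=\lceil n^{d/(2s+d)}\rceil$, $\eps=n^{-1/d}$ and $q\ge d/2$. Then
\[
\norm{\hat f-f}_1\lesssim_{\Pb}n^{-\frac s{2s+d}},\qquad|\hat\lambda-\lambda|\lesssim_{\Pb}n^{-\frac12}+n^{-\frac{2s}{2s+d}},
\]
and, if $s\ge2$,
\[
\norm{\hat f-f}_0+\norm{\hat f-f}_{\Pb_n}\lesssim_{\Pb}
\begin{cases}n^{-1/2},&d=1,\\ (\log n/n)^{1/2},&d=2,\\ n^{-\frac{s+1}{2s+d}},&d\ge3.\end{cases}
\]
For an arbitrary weight, the same bounds hold with $n^{-2/d}$ added.
\end{corollary}

\begin{corollary}[Asymptotic normality]\label{cor:clt}
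Let $s>d/2$, $q>d/2$, $m=\lceil n^{d/(2s+d)}\rceil$ and $\eps=(\log n/n)^{1/d}$. For each $\rho\in\mathcal P$, $\sqrt n(\hat\lambda-\lambda)$ converges in law to a centered normal variable with variance
\[
\operatorname{Var}\big[2\rho(X_1)|\nabla f(X_1)|^2-\lambda f(X_1)^2\big].
\]
\end{corollary}

\begin{remark}
$(i)$ The graph in Corollary~\ref{cor:rates} does not depend on $s$. In expectation it has $O(n)$ edges and a constant fraction of isolated vertices, so its exact bottom eigenvectors are uninformative.

$(ii)$ For $d\le4$, the usual unweighted neighborhood graph gives all the rates of Corollary~\ref{cor:rates}, for every $s$. For $s=2$ it gives the $H^1$ rate $n^{-2/(d+4)}$ in every dimension. This removes the logarithmic factors and the extra regularity of the density in the graph-based bound of \citet{GLV25}.

$(iii)$ The function $2\rho|\nabla f|^2-\lambda f^2$ is the derivative of $\rho\mapsto\lambda$, so the variance in Corollary~\ref{cor:clt} is the usual efficiency bound. \citet{LGLS25} prove a central limit theorem for exact graph eigenvalues centered at their expectation. Here the centering is the true eigenvalue.
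\end{remark}

The next result shows that the $H^1$ rate, the $L^2$ rate for $d\ge3$, and the exponent in the number of landmarks cannot be improved.

\begin{theorem}\label{thm:lower}
Fix $M$, and suppose that some $C^\infty$ density satisfies the three inequalities of Assumption~\ref{as:rho} strictly. There is $c>0$ such that the following hold for $j\in\{0,1\}$, $n\ge4$, $m\ge1$ and every estimator $\tilde f$ based on $X_1,\dots,X_n$, even one that knows $M$.

\noindent$(i)$ For some $\rho\in\mathcal P$, with probability at least $1/2$,
\[
\min_\pm\norm{\pm\tilde f-f}_j\ge c\,n^{-\frac{s+1-j}{2s+d}}.
\]
$(ii)$ Let $(k_z)_{z\in M}$ be any measurable family in $H^j(M)$, possibly depending on $n$ and $m$. Suppose $\tilde f$ is always a linear combination of at most $m$ of $k_{X_1},\dots,k_{X_n}$. Then for some $\rho\in\mathcal P$, with probability at least $1/2$,
\[
\min_\pm\norm{\pm\tilde f-f}_j\ge c\,(m\log n)^{-\frac{s+1-j}d}.
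\]
\end{theorem}

Part $(i)$ is the analogue for our class of the lower bounds of \citet{GLV25} and \citet{CD25}. Part $(ii)$ and Theorem~\ref{thm:upper} describe the whole trade-off. With $m_0\le m\le n^{d/(2s+d)}$ landmarks, the best possible $H^1$ error lies between the orders $(m\log n)^{-s/d}$ and $m^{-s/d}$, and further landmarks do not improve the rate.

Finally, we compare NY-LE with the method that it approximates, allowing the latter its own bandwidth.

\begin{theorem}\label{thm:exact}
Let $d\ge3$. There are a flat torus $M\subset\R^{2d}$ and a positive $C^\infty$ density, with $\lambda_1$ simple, for which the following holds. For every nonnegative weight there is $c>0$ such that, for every deterministic sequence $\eps\to0$ with $\eps\ge n^{-1/d}$,
\[
\liminf_{n\to\infty}\Pb\Big\{\inf_{\mathbf u}\norm{\mathbf u-f_1}_{\Pb_n}\ge c\,n^{-\frac2{d+2}}\Big\}\ge c .
\]
The infimum is over the eigenspace of the second smallest eigenvalue of $\bL$.
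\end{theorem}

\begin{remark}
For the same distribution, weight and loss, Corollary~\ref{cor:rates} gives NY-LE the rate $n^{-2/d}+n^{-(s+1)/(2s+d)}$ for any $s\ge2$. Both exponents exceed $2/(d+2)$, the second because $(s-1)(d-2)>0$. For example, when $d=3$ the error of LE is at least of order $n^{-2/5}$, while the exponent of NY-LE tends to $1/2$ as $s$ grows.
\end{remark}

\section{Proofs}\label{sec:proofs}
Throughout, $h=m^{-1/d}$, and
\[
a_\eps(u,v)=\E\,a_n(u,v),\qquad\sA=a_n-a_\eps,\qquad\sB=b_n-b .
\]

\subsection{Proof of Theorem~\ref{thm:upper}}
We use Lemmas~\ref{lem:bias}--\ref{lem:unif} below and the propositions in the appendix. Condition on a pilot sample for which the conclusion of Proposition~\ref{prop:landmarks} holds. Let $(\mu_i,g_i)_{i=0}^{m-1}$ be the eigenpairs of $a$ relative to $b$ on $\Hk_m$, in increasing order and with $b$-orthonormal $g_i$. Put $g=g_\ell$. By Proposition~\ref{prop:ritz},
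\begin{equation}\label{eq:ritz}
\norm{g-f}_0\lesssim h^{s+1},\quad\norm{g-f}_1\lesssim h^s,\quad|\mu_\ell-\lambda|\lesssim h^{2s},\quad\norm g_{s+1}+\norm f_{\Lip}\lesssim1 .
\end{equation}
For a linear functional $F$ on $\Hk_m$ and $j\in\{1,2\}$, define
\[
|F|_{-j}^2=\sum_i(1+\mu_i)^{-j}F(g_i)^2 .
\]
By duality and Proposition~\ref{prop:ritz}$(iii)$,
\begin{equation}\label{eq:dual}
|F|_{-j}\lesssim\sup\{F(v):v\in\Hk_m,\ \norm v_j\le1\}.
\end{equation}

\emph{Step 1: locating $\hat\lambda$.} Let $\Ev$ be the intersection of the events of Proposition~\ref{prop:landmarks} and Lemma~\ref{lem:unif}. Put $\zeta=\sqrt{m/n}\log^2n$ and $\kappa=\zeta+\eps/h$. Condition \eqref{eq:range} gives $m\le n^{1-d\gamma}$ and $\eps/h\le n^{-\gamma}$, so $\kappa$ is small when $n_0$ is large. For $u,v\in\Hk_m$, Lemma~\ref{lem:bias} and Proposition~\ref{prop:space}$(ii)$ give
\begin{equation}\label{eq:crude}
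|(a_\eps-a)(u,v)|\lesssim\eps\norm u_1\norm v_2\lesssim(\eps/h)\norm u_1\norm v_1 .
\end{equation}
On $\Ev$, therefore, $b_n$ is positive definite on $\Hk_m$, and the Rayleigh quotients $(a_n+b_n)/b_n$ and $(a+b)/b$ agree there up to a factor $1+O(\kappa)$. The min-max principle and \eqref{eq:ritz} yield $|\hat\lambda-\lambda|\lesssim\kappa+h^{2s}$. By Proposition~\ref{prop:ritz}$(ii)$,
\begin{equation}\label{eq:sep}
|\mu_i-\hat\lambda|\gtrsim1+\mu_i\qquad(i\ne\ell).
\end{equation}

\emph{Step 2: the error equation.} We work on $\Ev$. Write $\hat f=\beta g+e$ with $b(e,g)=0$, and choose the sign of $\hat f$ so that $\beta\ge0$. Since $b(\hat f,\hat f)=1+O(\zeta)$, we have $\beta\le2$. With $\sD=(a_\eps-a)+\sA-\hat\lambda\sB$, equation \eqref{eq:nyle} reads
\begin{equation}\label{eq:error}
(\mu_i-\hat\lambda)\,b(\hat f,g_i)=-\sD(\hat f,g_i),\qquad0\le i<m .
\end{equation}
For $j\in\{1,2\}$ we have $\norm e_{2-j}^2\asymp\sum_{i\ne\ell}(1+\mu_i)^{2-j}b(\hat f,g_i)^2$. Hence \eqref{eq:sep} and \eqref{eq:error} give
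\[
\norm e_{2-j}\lesssim|\sD(g,\cdot)|_{-j}+|\sD(e,\cdot)|_{-j}.
\]
By \eqref{eq:dual}, \eqref{eq:crude} and Lemma~\ref{lem:unif}, every $u\in\Hk_m$ satisfies $|\sD(u,\cdot)|_{-1}\lesssim\kappa\norm u_1$ and $|\sD(u,\cdot)|_{-2}\lesssim(\zeta+\eps)\norm u_1$. For $j=1$ the term in $e$ can be absorbed, and we obtain
\begin{equation}\label{eq:e}
\norm e_1\lesssim|\sD(g,\cdot)|_{-1},\qquad\norm e_0\lesssim|\sD(g,\cdot)|_{-2}+(\zeta+\eps)\norm e_1 .
\end{equation}
In particular $\norm e_1\lesssim\kappa$, so $\beta\ge1/2$. The normalization $1=b_n(\hat f,\hat f)=\beta^2(1+\sB(g,g))+O(\norm e_0)$ shows that
\begin{equation}\label{eq:beta}
|\beta-1|\lesssim|\sB(g,\cdot)|_{-2}+\norm e_0 .
\end{equation}

\emph{Step 3: the residual.} Lemma~\ref{lem:bias}, \eqref{eq:ritz}, \eqref{eq:dual} and $\eps\le h$ give
\begin{equation}\label{eq:resbias}
|(a_\eps-a)(g,\cdot)|_{-j}\lesssim h^{s+j-1}+\eps^q,\qquad j\in\{1,2\}.
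\end{equation}
Let $\mathsf N$ stand for $\sA$ or $\sB$, and split $g=f+(g-f)$. Since $f$ is Lipschitz, Lemma~\ref{lem:var} gives $\E\,\mathsf N(f,g_i)^2\lesssim(1+\mu_i)/n$. Next consider the map $v=((1+\mu_i)^{-1/2}g_i)_i:M\to\R^m$. Its components form an $(a+b)$-orthonormal basis of $\Hk_m$, so $\norm v_{\Lip}^2\lesssim m$ by Proposition~\ref{prop:space}$(iii)$. Lemma~\ref{lem:var} then gives $\E|\mathsf N(g-f,\cdot)|_{-1}^2\lesssim h^{2s}m/n$. Using $1+\mu_i\gtrsim(1+i)^{2/d}$, we conclude that
\begin{equation}\label{eq:resnoise}
\E|\mathsf N(g,\cdot)|_{-1}^2\lesssim\frac mn,\qquad\E|\mathsf N(g,\cdot)|_{-2}^2\lesssim\frac{V_m}n+h^{2s}\frac mn .
\end{equation}

Combining \eqref{eq:ritz} with \eqref{eq:e}--\eqref{eq:resnoise} proves $(i)$. It also proves the $L^2$ bound in $(ii)$, because $h^2m\le V_m$ implies $\eps\Gamma\le h^{s+1}+\sqrt{V_m/n}+\eps^q$. For the empirical norm, note that $\norm{\hat f-g}_{\Pb_n}\lesssim\norm{\hat f-g}_0$ on $\Ev$, and that $\E\norm{g-f}_{\Pb_n}^2\lesssim h^{2s+2}$.

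\emph{Step 4: the eigenvalue.} Equation \eqref{eq:error} with $i=\ell$ gives $\hat\lambda-\mu_\ell=\sD(g,g)+\sD(g,e)/\beta$. By \eqref{eq:e}, the last term is $O(|\sD(g,\cdot)|_{-1}^2)$, whose expectation on $\Ev$ is $O(\Gamma^2)$. Lemma~\ref{lem:bias} with $i=j=s$ gives $|(a_\eps-a)(g,g)|\lesssim h^{2s}+\eps^q$. By Lemma~\ref{lem:var}, $\mathsf N(g,g)-\mathsf N(f,f)=\mathsf N(g-f,g+f)$ has standard deviation $O(h^s\sqrt{m/n})=O(h^{2s}+m/n)$. Therefore
\begin{equation}\label{eq:linear}
\E\big[|\hat\lambda-\lambda-\sA(f,f)+\hat\lambda\sB(f,f)|\one_\Ev\big]\lesssim h^{2s}+m/n+\eps^q .
\end{equation}
Since $\E\,\mathsf N(f,f)^2\lesssim1/n$ and $\hat\lambda$ is bounded on $\Ev$, part $(iii)$ follows.\qed

\begin{lemma}[Bias of the graph]\label{lem:bias}
Let $\eta$ have order $q$ and let $\eps$ be small enough. For integers $0\le i,j\le s$,
\[
|a_\eps(u,v)-a(u,v)|\lesssim\eps^{(i+j)\wedge q}\norm u_{i+1}\norm v_{j+1}.
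\]
In particular, taking $i=j=0$ and $\eta$ proportional to $\one_{[0,1]}$,
\begin{equation}\label{eq:energy}
\iint_{|x-y|\le\eps}(u(x)-u(y))^2\,dx\,dy\lesssim\eps^{d+2}\norm u_1^2 .
\end{equation}
\end{lemma}
\begin{proof}
By density we may assume that $\rho$, $u$ and $v$ are $C^\infty$. Let $SM$ be the unit tangent bundle, with points $\theta=(x,z)$ and Liouville measure $d\theta=dz\,dx$. Let $\varphi_t$ be the geodesic flow and $\G$ its generator. The flow preserves $d\theta$, so $\int_{SM}\G F\,d\theta=0$ for smooth $F$. We regard functions on $M$ as functions on $SM$. Then $\G^lu(\theta)=\nabla^lu(x)(z,\dots,z)$.

The signed chord length $t\,|(\exp_x(tz)-x)/t|$ is smooth in $(\theta,t)$ near $t=0$, with $t$-derivative $1$ at $t=0$. It therefore has a smooth inverse $t=T(\theta,r)$ for $|r|\le r_0$. The ratio $T/r$ is smooth and equals $1$ at $r=0$. In the coordinates $y=\exp_x(T(\theta,r)z)$, $r>0$, we have $|x-y|=r$ and $dy=J(\theta,r)r^{d-1}dr\,dz$, where $J$ is smooth on $|r|\le r_0$ and $J(\theta,0)=1$. Consequently
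\begin{equation}\label{eq:polar}
a_\eps(u,v)=\int_0^1\eta(t)t^{d+1}A(\eps t)\,dt,
\end{equation}
where
\[
A(r)=\int_{SM}\rho(x)\rho(y)\,\frac{u(y)-u(x)}r\,\frac{v(y)-v(x)}r\,J\,d\theta .
\]
Both $y$ and $J$ are invariant under $(z,r)\mapsto(-z,-r)$, so $A$ is even. The normalization of $\eta$ gives $A(0)\int_0^1\eta(t)t^{d+1}dt=a(u,v)$. We claim that, after decreasing $r_0$ if necessary,
\begin{equation}\label{eq:claim}
\sup_{|r|\le r_0}|A^{(p)}(r)|\lesssim\norm u_{i+1}\norm v_{j+1}\qquad(0\le p\le i+j).
\end{equation}
Granting this, apply Taylor's formula in \eqref{eq:polar} with a remainder of order $p=(i+j)\wedge q$. The odd terms vanish because $A$ is even, and the nonconstant even terms vanish by Definition~\ref{def:weight}. This gives the lemma.

To prove \eqref{eq:claim}, put $\Phi_t(\theta)=\varphi_{tT(\theta,r)}(\theta)$ for $t\in[0,1]$. For small $r_0$ these maps are $C^1$-close to the identity. They are thus diffeomorphisms of $SM$ with Jacobians bounded below, and $1+t\,\G T\ge1/2$. The chain rule gives
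\begin{equation}\label{eq:chain}
\partial_r(F\circ\Phi_t)=t\,(\partial_rT)\,(\G F)\circ\Phi_t,\qquad\G(F\circ\Phi_t)=(1+t\,\G T)\,(\G F)\circ\Phi_t .
\end{equation}
Also $u(y)-u(x)=T\int_0^1(\G u)\circ\Phi_t\,dt$, and likewise for $v$. By the first identity in \eqref{eq:chain}, $A^{(p)}(r)$ is the integral over $(t,t')\in[0,1]^2$ of a finite sum of terms
\begin{equation}\label{eq:term}
\int_{SM}w\;(\G^{\alpha_1}\rho)\;\big((\G^{\alpha_2}\rho)\circ\Phi_1\big)\big((\G^{1+\alpha_3}u)\circ\Phi_t\big)\big((\G^{1+\alpha_4}v)\circ\Phi_{t'}\big)\,d\theta .
\end{equation}
Here $\alpha_1+\dots+\alpha_4\le i+j$, and $w$ is a smooth function of $(\theta,r,t,t')$ that does not depend on $\rho$, $u$ or $v$.

Call $(s,s,i,j)$ the caps of $(\alpha_1,\dots,\alpha_4)$. If no index exceeds its cap, the Cauchy--Schwarz inequality bounds \eqref{eq:term} by $C\norm\rho_{C^s}^2\norm u_{i+1}\norm v_{j+1}$. Otherwise, pick an index that exceeds its cap. Use the second identity in \eqref{eq:chain} on that factor and integrate by parts in $\G$. This produces terms of the form \eqref{eq:term} in which the chosen index is lower by one and the sum of the indices has not increased. Repeat until the chosen index equals its cap. The other three indices then sum to at most $i+j-s$, $j$ or $i$, according as that cap is $s$, $i$ or $j$. Since $i,j\le s$, in each case none of them exceeds its own cap. This proves \eqref{eq:claim}.
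\end{proof}

\begin{lemma}\label{lem:var}
Let $\eps\ge n^{-1/d}$ be small enough, let $u\in H^1(M)$, and let $v:M\to\R^p$ be Lipschitz. With the forms applied componentwise, and with a constant independent of $p$,
\[
\E|\sA(u,v)|^2+\E|\sB(u,v)|^2\lesssim n^{-1}\norm u_1^2\norm v_{\Lip}^2 .
\]
\end{lemma}
\begin{proof}
The bound for $\sB$ is immediate. The form $a_n(u,v)$ is a U-statistic whose kernel satisfies
\[
|H(x,y)|\lesssim\eps^{-d-1}\norm v_{\Lip}|u(x)-u(y)|\,\one_{|x-y|\le\eps}.
\]
By \eqref{eq:energy}, $\E|H|^2\lesssim\eps^{-d}\norm u_1^2\norm v_{\Lip}^2$. For $H_1(x)=\E H(x,X_2)$, the Cauchy--Schwarz inequality on the ball of radius $\eps$ gives $\E|H_1|^2\lesssim\eps^d\,\E|H|^2$. Hoeffding's decomposition bounds $\E|\sA(u,v)|^2$ by $\frac4n\E|H_1|^2+\frac2{n(n-1)}\E|H|^2$, and $n\eps^d\ge1$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:unif}
Assume \eqref{eq:range}, fix landmarks that satisfy \eqref{eq:regular}, and let $\zeta=\sqrt{m/n}\log^2n$. With overwhelming probability, for all $u,v\in\Hk_m$,
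\[
|\sA(u,v)|\le\zeta\norm u_1\norm v_1,\qquad|\sB(u,v)|\le\zeta\norm u_0\norm v_0 .
\]
\end{lemma}
\begin{proof}
Let $\bar Y$ be the mean of $N$ i.i.d.\ positive semidefinite $m\times m$ matrices with $\norm Y\le L$ and $\norm{\E Y}\le C$ in operator norm. The matrix Bernstein inequality \citep{T12} gives
\begin{equation}\label{eq:bernstein}
\Pb\{\norm{\bar Y-\E Y}>t\}\le2m\exp\Big(-\frac{Nt^2}{2L(C+t/3)}\Big).
\end{equation}
In an $L^2$-orthonormal basis of $\Hk_m$, the matrix of $b_n$ is such a mean, with $L\lesssim m$ by Proposition~\ref{prop:space}$(iii)$. This proves the bound on $\sB$.

For $\sA$, we treat the positive and negative parts of $\eta$ separately. It suffices to prove the bound $\zeta/2$ for a bounded $\eta\ge0$ supported in $[0,1]$. Let $H(x,y)$ be the matrix of the form $\eta_\eps(x,y)(u(x)-u(y))(v(x)-v(y))$ in an $H^1$-orthonormal basis of $\Hk_m$. It is positive semidefinite. By Proposition~\ref{prop:space}$(iii)$ and \eqref{eq:energy},
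\[
\norm{H(x,y)}\lesssim m\eps^{-d}\one_{|x-y|\le\eps},\qquad\norm{\E H}\lesssim1 .
\]
For $I\subset\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, let $U_I$ be the average of $H(X_i,X_j)$ over $i\in I$ and $j\notin I$.

The conditional mean $\bar U$ of $U_I$ given $(X_j)_{j\notin I}$ is the average of the matrices $\int H(x,X_j)\rho(x)dx$, which have norm $O(m)$. By \eqref{eq:bernstein}, $\norm{\bar U-\E H}\le\zeta/8$ with overwhelming probability. Also with overwhelming probability, every ball of radius $\eps$ contains at most $n\eps^d\log^2n$ of the points $X_j$, $j\notin I$. This follows from the binomial tail bound applied to the balls of radius $2\eps$ around an $\eps$-net of size $O(n)$. Given $(X_j)_{j\notin I}$ with these two properties, $U_I$ is an average of $|I|$ i.i.d.\ positive semidefinite matrices of norm $O(m\log^2n)$, whose mean $\bar U$ has norm $O(1)$. A second use of \eqref{eq:bernstein} gives $\norm{U_I-\bar U}\le\zeta/8$, except with probability $2m\,e^{-c\log^2n}$.

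Since $\norm{U_I-\E H}\lesssim n^2$ always, it follows that $\E(\norm{U_I-\E H}-\zeta/4)_+=O(n^{-p})$ for every $p$. The matrix of $a_n$ is the average of $U_I$ over all $I$. Jensen's and Markov's inequalities complete the proof.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:rates} and \ref{cor:clt}}
In both corollaries, \eqref{eq:range} holds for some $\gamma>0$ and all large $n$, and $\sqrt{m/n}\asymp h^s$. The sum $V_m$ is of order $1$, $\log m$ and $m^{1-2/d}$ for $d=1$, $d=2$ and $d\ge3$ respectively. For $s\ge2$, the last term in Theorem~\ref{thm:upper}$(ii)$ is $O(h^{s+1}+\eps^q)$. In Corollary~\ref{cor:rates} we have $\eps^q\le n^{-1/2}$ if $q\ge d/2$, and $\eps^q\le n^{-2/d}$ for every weight. Markov's inequality gives the stated rates.

In Corollary~\ref{cor:clt}, the right side of \eqref{eq:linear} is $o(n^{-1/2})$, and $\hat\lambda\to\lambda$ in probability. The degenerate part of the U-statistic $\sA(f,f)$ has variance $O(n^{-2}\eps^{-d})=o(1/n)$. Its linear part is $\frac2n\sum_i(H_1(X_i)-\E H_1)$, where
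\[
H_1(x)=\int\eta_\eps(x,y)(f(x)-f(y))^2\rho(y)\,dy .
\]
Since $f\in C^1$, the coordinates of Lemma~\ref{lem:bias} show that $H_1\to\rho|\nabla f|^2$ uniformly. The central limit theorem finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We build densities indexed by sign vectors $\omega$, together with one linear map that approximately recovers $\omega$ from the eigenfunction.

\emph{The densities.} Let $\rho_*$ be the smooth density in the statement, with forms $a_*,b_*$ and $\ell$-th eigenpair $(\lambda_*,f_*)$. The function $f_*$ is smooth and nonconstant, so $|\nabla f_*|\ge c$ on some ball. For small $r$, place $N\asymp r^{-d}$ disjoint geodesic balls of radius $r$ in it. Let $\chi_1,\dots,\chi_N$ be rescalings of a fixed nonzero smooth radial bump, supported in these balls. Put
\[
\psi_i=r\,\mathrm{div}(\chi_i\nabla f_*),\qquad\rho_\omega=\rho_*+\delta r^s\sum_{i=1}^N\omega_i\psi_i,\qquad\omega\in\{-1,1\}^N .
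\]
Then $\int\psi_i=0$ and $|\nabla^l\psi_i|\lesssim r^{-l}$ for $l\le s$. By the min-max principle, each of $\lambda_0,\dots,\lambda_{\ell+1}$ moves by $O(r^s)$. We can therefore fix $\delta>0$ so that, for all small $r$, every $\rho_\omega$ lies in $\mathcal P$ and satisfies $\rho_\omega\le2\rho_*$.

Let $(\lambda_\omega,f_\omega)$ be the $\ell$-th eigenpair for $\rho_\omega$. The form $(a_\omega-a_*)-\lambda_\omega(b_\omega-b_*)$ has norm $O(r^s)$ on $H^1(M)$. Expanding $f_\omega$ in the eigenbasis of $\rho_*$, as in \eqref{eq:error}, shows that its component orthogonal to $f_*$ has $H^1$ norm $O(r^s)$. With the appropriate sign, normalization then gives $\norm{f_\omega-f_*}_1\lesssim r^s$.

\emph{The linear map.} For small $r$,
\[
\vartheta_i:=2\int\rho_*\psi_i\,\nabla f_*\cdot\nabla\chi_i=2r\int\rho_*(\nabla f_*\cdot\nabla\chi_i)^2+O(r^d)\asymp r^{d-1}.
\]
Define $\mathcal T:L^2(M)\to\R^N$ by
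\[
(\mathcal Tu)_i=\frac1{\delta r^s\vartheta_i}\int u\,\mathrm{div}(\rho_*^2\nabla\chi_i),
\]
which equals $-a_*(u,\chi_i)/(\delta r^s\vartheta_i)$ for $u\in H^1(M)$. Give $\R^N$ the norm $|x|_N=|x|/\sqrt N$. Since the supports are disjoint, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:T}
|\mathcal Tu|_N\lesssim r^{-(s+1-j)}\norm u_j,\qquad j\in\{0,1\}.
\end{equation}
Test the two eigenvalue equations against $\chi_i$ and subtract. The result is
\[
-a_*(f_\omega-f_*,\chi_i)=\delta r^s\vartheta_i\omega_i+\int(F_1\cdot\nabla\chi_i-F_0\chi_i),
\]
where
\[
F_1=(\rho_\omega-\rho_*)^2\nabla f_*+(\rho_\omega^2-\rho_*^2)\nabla(f_\omega-f_*),\qquad F_0=\lambda_\omega\rho_\omega f_\omega-\lambda_*\rho_*f_* .
\]
Their $L^2$ norms are $O(r^{2s})$ and $O(r^s)$ respectively. Hence
\[
|\mathcal T(f_\omega-f_*)-\omega|_N\lesssim r^{-s}\norm{F_1}_{L^2}+r^{1-s}\norm{F_0}_{L^2}\lesssim r,
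\]
which is at most $1/8$ for small $r$.

Now draw $\omega$ uniformly, sample from $\rho_\omega$, and let $\mathcal S$ be the event
\[
\min_\pm|\mathcal T(\pm\tilde f-f_*)-\omega|_N\le1/4 .
\]
Outside $\mathcal S$, \eqref{eq:T} gives $\min_\pm\norm{\pm\tilde f-f_\omega}_j\gtrsim r^{s+1-j}$. It remains to show that $\Pb(\mathcal S)\le1/2$ for the relevant $r$. For every fixed $x\in\R^N$,
\begin{equation}\label{eq:ball}
\Pb\{|x-\omega|_N\le1/2\}\le e^{-N/8}.
\end{equation}
Indeed, this event forces $\omega$ to agree with the signs of $x$ in at least $3N/4$ coordinates, and Hoeffding's inequality applies.

$(i)$ Take $r=c_1n^{-1/(2s+d)}$. The mutual information $\mathcal I$ between $\omega$ and the sample is at most $n\max_\omega\int(\rho_\omega-\rho_*)^2/\rho_*\lesssim nr^{2s}\lesssim c_1^{2s+d}N$. If $\omega$ were independent of the sample, $\mathcal S$ would have probability at most $2e^{-N/8}$ by \eqref{eq:ball}. The data processing inequality, as in Fano's method, gives
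\[
\Pb(\mathcal S)\le\frac{\mathcal I+\log2}{N/8-\log2},
\]
which is at most $1/2$ for small $c_1$.

$(ii)$ Take $r=c_1(m\log n)^{-1/d}$. Generate the sample by rejection from i.i.d.\ proposals $Y_1,Y_2,\ldots\sim\rho_*$ that are independent of $\omega$, accepting $Y$ with probability $\rho_\omega(Y)/(2\rho_*(Y))$. Except with probability $e^{-n/2}<1/4$, the sample is contained in $\{Y_1,\dots,Y_{4n}\}$. In that case the vectors $\mathcal T(\pm\tilde f-f_*)$ lie in one of at most $(4n)^m$ subspaces of dimension at most $m+1$. These subspaces depend only on the proposals.

If $\omega$ is within $1/4$ of such a subspace, then it is within $1/2$ of a point of a $1/4$-net of the unit ball of that subspace. The net can be chosen with at most $9^{m+1}$ points. By \eqref{eq:ball},
\[
\Pb(\mathcal S)\le\tfrac14+(4n)^m9^{m+1}e^{-N/8},
\]
which is at most $1/2$ for small $c_1$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}
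\emph{The example.} Let $M$ be the product of one circle of radius $1$, with arc length coordinate $x_1$, and $d-1$ circles of radius $1/2$. The spectrum of $-\Delta_M$ begins $0,1,1,4$. Let $\rho$ be proportional to $p=1+\delta\cos2x_1$. On functions of $x_1$ alone, $\Delta_\rho$ is a positive multiple of $u\mapsto-(pu''+2p'u')$, and it preserves parity.

At $\delta=0$, the eigenvalue $1$ of the latter operator is simple within each parity class, so it and its eigenfunction depend analytically on $\delta$. The coefficient of $\delta$ in $pu''+2p'u'$ at $u=\cos x_1$ is $\frac32\cos x_1-\frac52\cos3x_1$. Hence the even eigenvalue is $1-\frac32\delta+O(\delta^2)$. A shift by $\pi/2$ shows that the odd one is $1+\frac32\delta+O(\delta^2)$. For small $\delta>0$, therefore, $\lambda=\lambda_1$ is simple, and $f=f_1$ is proportional to
\[
\cos x_1-\tfrac5{16}\delta\cos3x_1+O(\delta^2).
\]
Put $Q=(\rho f)''''-f\rho''''$. The ratio of its Fourier coefficients at $\cos3x_1$ and at $\cos x_1$ is
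\[
\big(81(\tfrac12-\tfrac5{16})-8\big)\delta+O(\delta^2)=\tfrac{115}{16}\delta+O(\delta^2).
\]
We can thus fix $\delta>0$ so that $Q$ is not a multiple of $f$. Let $v=Q-b(Q,f)f$. Then $b(f,v)=0$ and $b(Q,v)>0$.

\emph{Bias.} The function $\eta_\eps(x,x+z)$ is even in $z$ and does not depend on $x$. Its moments $\nu_l=\int\eta_\eps(x,x+z)z_1^l\,dz$ satisfy $\nu_l\asymp\eps^{l-2}$ for even $l$, because $\eta\ge0$. For a smooth function $w$ of $x_1$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E[(\bL w)_1\mid X_1]=\Big(\nu_2\,\Delta_\rho w-\frac{\nu_4}{12}\big((\rho w)''''-w\rho''''\big)\Big)(X_1)+O(\eps^4).
\end{equation}
In particular $a_\eps(f,v)=-\frac{\nu_4}{12}b(Q,v)+O(\eps^4)$, so $|a_\eps(f,v)|\gtrsim\eps^2$.

\emph{Fluctuations.} Put $\sigma^2=(n\eps^{d+2})^{-1}$, and let $w\in\{f,v\}$. Given $X_1$, the variable $(\bL w)_1$ is an average of $n-1$ i.i.d.\ terms. Their mean is $O(1)$ by \eqref{eq:taylor}, their second moment is $O(\eps^{-d-2})$, and their fourth moment is $O(\eps^{-3d-4})$. For $w=f$, their unconditional second moment is also at least $c\,\eps^{-d-2}$, by Lemma~\ref{lem:bias} applied to a multiple of $\eta^2$. Since $n\eps^d\ge1$, we obtain
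\begin{equation}\label{eq:moments}
\E\norm{\bL w}_{\Pb_n}^4\lesssim1+\sigma^4,\qquad\E\norm{\bL f}_{\Pb_n}^2\gtrsim\sigma^2 .
\end{equation}

Let $\mu\ge0$ be the second smallest eigenvalue of $\bL$. The min-max principle on $\operatorname{span}\{1,f\}$ and Lemmas~\ref{lem:bias} and \ref{lem:var} give $\mu\le\lambda+o_{\Pb}(1)$. Every $\mathbf u$ in the eigenspace of $\mu$ satisfies
\begin{equation}\label{eq:residual}
(\bL-\mu)(f-\mathbf u)=(\bL-\mu)f .
\end{equation}
Let $\sigma_0\ge1$ be a large constant. By passing to subsequences, it suffices to treat two cases.

\emph{Case $\sigma\ge\sigma_0$.} By \eqref{eq:moments} and the Paley--Zygmund inequality, $\norm{\bL f}_{\Pb_n}\ge c\sigma$ with probability at least $c$, where $c$ does not depend on $\sigma_0$. Choose $\sigma_0\ge4\lambda/c$. Then $\norm{(\bL-\mu)f}_{\Pb_n}\ge c\sigma/2$ with probability at least $c-o(1)$. With probability tending to one, every vertex has $O(n\eps^d+\log n)$ neighbors, so that
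\[
\norm{\bL-\mu}\le\norm\bL\lesssim\eps^{-2}\Lambda,\qquad\Lambda:=1+\frac{\log n}{n\eps^d}.
\]
On these events, \eqref{eq:residual} gives
\[
\norm{f-\mathbf u}_{\Pb_n}\gtrsim\frac{\eps^2\sigma}\Lambda=n^{-\frac2{d+2}}\,\frac{\sigma^{\frac{d-2}{d+2}}}\Lambda .
\]
If $n\eps^d\ge\log n$, then $\Lambda\le2$. Otherwise $\Lambda\le1+\log n$, while $\sigma$ is at least a positive power of $n$. In both situations the last fraction is bounded below.

\emph{Case $\sigma\le\sigma_0$.} Now $\eps^2\gtrsim n^{-2/(d+2)}$, which dominates $n^{-1/2}$ because $d\ge3$. By \eqref{eq:residual}, Lemma~\ref{lem:var} and $b(f,v)=0$,
\[
b_n\big(f-\mathbf u,(\bL-\mu)v\big)=a_n(f,v)-\mu\,b_n(f,v)=a_\eps(f,v)+O_{\Pb}(n^{-1/2}).
\]
By \eqref{eq:moments}, $\norm{(\bL-\mu)v}_{\Pb_n}\le C$ with probability at least $3/4$ for large $n$. The Cauchy--Schwarz inequality then gives $\norm{f-\mathbf u}_{\Pb_n}\gtrsim\eps^2\gtrsim n^{-2/(d+2)}$, with probability at least $1/2$ for large $n$.\qed

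\section{Conclusions}
For kernel PCA, Nystr\"om sampling preserves the accuracy of the exact method. For Laplacian eigenmaps we have shown that it can exceed it. With the number of landmarks as the regularization parameter, a graph with linearly many edges yields minimax optimal eigenfunctions on an unknown manifold, and essentially no smaller expansion can do so.

Several questions remain. For $s<d/2$ our eigenvalue bound is slower than the rate $n^{-1/2}+n^{-4s/(4s+d)}$ that \citet{CD25} obtain on a known manifold, and we do not claim that it is optimal. Our constants depend on $\ell$ and $M$, and our choice of $m$ uses $s$, so growing $\ell$ and a data-driven choice of $m$ deserve study. The same is true of normalized graph Laplacians, manifolds with boundary, and uniformly sampled landmarks without the farthest point step.

\begin{thebibliography}{99}
\bibitem[Babu\v{s}ka and Osborn(1991)]{BO91} Babu\v{s}ka, I. and Osborn, J. (1991). Eigenvalue problems. In \emph{Handbook of Numerical Analysis}, volume II. North-Holland.
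\bibitem[Belkin and Niyogi(2003)]{BN03} Belkin, M. and Niyogi, P. (2003). Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Computation}, 15.
\bibitem[Cabannes and Bach(2024)]{CB24} Cabannes, V. and Bach, F. (2024). The Galerkin method beats graph-based approaches for spectral algorithms. In \emph{AISTATS}.
\bibitem[Calandriello and Rosasco(2018)]{CR18} Calandriello, D. and Rosasco, L. (2018). Statistical and computational trade-offs in kernel $k$-means. In \emph{NeurIPS}.
\bibitem[Calder and Garc\'ia Trillos(2022)]{CGT22} Calder, J. and Garc\'ia Trillos, N. (2022). Improved spectral convergence rates for graph Laplacians on $\eps$-graphs and $k$-NN graphs. \emph{Applied and Computational Harmonic Analysis}, 60.
\bibitem[Chaubet and Divol(2025)]{CD25} Chaubet, Y. and Divol, V. (2025). Minimax spectral estimation of weighted Laplace operators. arXiv preprint.
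\bibitem[Fowlkes et~al.(2004)]{FBCM04} Fowlkes, C., Belongie, S., Chung, F., and Malik, J. (2004). Spectral grouping using the Nystr\"om method. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 26.
\bibitem[Fuselier and Wright(2012)]{FW12} Fuselier, E. and Wright, G.~B. (2012). Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. \emph{SIAM Journal on Numerical Analysis}, 50.
\bibitem[Garc\'ia Trillos et~al.(2025)]{GLV25} Garc\'ia Trillos, N., Li, C., and Venkatraman, R. (2025). Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171.
\bibitem[Gonzalez(1985)]{G85} Gonzalez, T.~F. (1985). Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38.
\bibitem[Harlim et~al.(2023)]{HJP23} Harlim, J., Jiang, S.~W., and Peoples, J.~W. (2023). Radial basis approximation of tensor fields on manifolds: From operator estimation to manifold learning. \emph{Journal of Machine Learning Research}, 24.
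\bibitem[Li et~al.(2025)]{LGLS25} Li, C., Garc\'ia Trillos, N., Li, H., and Suchan, L. (2025). Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv preprint.
\bibitem[Long and Ferguson(2019)]{LF19} Long, A.~W. and Ferguson, A.~L. (2019). Landmark diffusion maps (L-dMaps): Accelerated manifold learning out-of-sample extension. \emph{Applied and Computational Harmonic Analysis}, 47.
\bibitem[Narcowich et~al.(2005)]{NWW05} Narcowich, F.~J., Ward, J.~D., and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Mathematics of Computation}, 74.
\bibitem[Narcowich et~al.(2006)]{NWW06} Narcowich, F.~J., Ward, J.~D., and Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constructive Approximation}, 24.
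\bibitem[Pillaud-Vivien and Bach(2023)]{PB23} Pillaud-Vivien, L. and Bach, F. (2023). Kernelized diffusion maps. In \emph{COLT}.
\bibitem[Rudi et~al.(2015)]{RCR15} Rudi, A., Camoriano, R., and Rosasco, L. (2015). Less is more: Nystr\"om computational regularization. In \emph{NeurIPS}.
\bibitem[Shen and Wu(2022)]{SW22} Shen, C. and Wu, H.-T. (2022). Scalability and robustness of spectral embedding: Landmark diffusion is all you need. \emph{Information and Inference}, 11. arXiv:2001.00801.
\bibitem[Sterge and Sriperumbudur(2022)]{SS22} Sterge, N. and Sriperumbudur, B. (2022). Statistical optimality and computational efficiency of Nystr\"om kernel PCA. \emph{Journal of Machine Learning Research}, 23.
\bibitem[Sterge et~al.(2020)]{SSRR20} Sterge, N., Sriperumbudur, B., Rosasco, L., and Rudi, A. (2020). Gain with no pain: Efficient kernel-PCA by Nystr\"om sampling. In \emph{AISTATS}. arXiv:1907.05226.
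\bibitem[Tropp(2012)]{T12} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.
\bibitem[Vladymyrov and Carreira-Perpi\~n\'an(2016)]{VC16} Vladymyrov, M. and Carreira-Perpi\~n\'an, M.~\'A. (2016). The variational Nystr\"om method for large-scale spectral problems. In \emph{ICML}.
\bibitem[Williams and Seeger(2001)]{WS01} Williams, C. and Seeger, M. (2001). Using the Nystr\"om method to speed up kernel machines. In \emph{NeurIPS}.
\end{thebibliography}

\appendix
\section{Technical Results}
As before, $h=m^{-1/d}$ and $m_0\le m\le n$, where $m_0$ is a large enough constant.

\begin{proposition}\label{prop:landmarks}
With overwhelming probability, the landmarks satisfy
\begin{equation}\label{eq:regular}
\min_{i\ne j}|\tilde X_i-\tilde X_j|\gtrsim h,\qquad\sup_{x\in M}\min_j|x-\tilde X_j|\lesssim h .
\end{equation}
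\end{proposition}
\begin{proof}
By a volume comparison, there is $c_0>0$ such that $m$ balls of radius less than $2c_0h$ cannot cover $M$. A union bound over a $c_0h/2$-net shows that every point of $M$ is within $c_0h$ of the pilot sample, except with probability $Cm\,e^{-c\log^2n}$. Let $r$ be the largest distance from a pilot point to the set of landmarks. By construction the landmarks are $r$-separated, so $r\lesssim h$. On the event above, the balls of radius $r+c_0h$ around them cover $M$, so $r\ge c_0h$.
\end{proof}

The next proposition collects direct and inverse estimates of a kind familiar in kernel interpolation \citep{NWW06}. We use the following form of the zeros lemma \citep{NWW05,FW12}. If $\tau>d/2$ and $w\in H^\tau(M)$ vanishes on an $r$-dense subset of $M$, with $r$ small enough, then $\norm w_0\lesssim r^\tau\norm w_\tau$. By interpolation, $\norm w_i\lesssim r^{\tau-i}\norm w_\tau$ for $0\le i\le\tau$.

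\begin{proposition}\label{prop:space}
Under Assumption~\ref{as:k} and \eqref{eq:regular}, the following hold.

\noindent$(i)$ For $1\le j\le\tau$ and $w\in H^j(M)$, some $u\in\Hk_m$ satisfies $\norm{w-u}_i\lesssim h^{j-i}\norm w_j$ for all $0\le i\le j$.

\noindent$(ii)$ For $u\in\Hk_m$ and $0\le j<\tau$, $\norm u_{j+1}\lesssim h^{-1}\norm u_j$.

\noindent$(iii)$ For $u\in\Hk_m$, $\sup|u|^2\lesssim m\norm u_0^2$ and $\norm u_{\Lip}^2\lesssim m\norm u_1^2$.
\end{proposition}
\begin{proof}
Let $S$ be the spectral projector of $I-\Delta_M$ for the interval $[1,h^{-2}]$. For $i\le j\le\tau$,
\[
\norm{w-Sw}_i\le h^{j-i}\norm w_j,\qquad\norm{Sw}_\tau\le h^{j-\tau}\norm w_j .
\]
Let $P_m$ be the orthogonal projector of $\Hk$ onto $\Hk_m$. It is bounded on $H^\tau(M)$ uniformly in the landmarks, and $P_mw$ is the unique element of $\Hk_m$ that agrees with $w$ at the landmarks.

$(i)$ Take $u=P_mSw$ and apply the zeros lemma to $Sw-u$.

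$(ii)$ Since $\tau-1>d/2$, the Sobolev embedding on a ball of radius $ch$ gives
\begin{equation}\label{eq:sobolev}
|w(x)|^2\lesssim h^{-d}\sum_{l=0}^{\tau-1}h^{2l}\int_{|y-x|\le ch}|\nabla^lw(y)|^2\,dy .
\end{equation}
Choose $c$ so that the balls of radius $ch$ around the landmarks are disjoint. Let $\chi_j$ be a bump supported in the $j$-th ball, with $\chi_j(\tilde X_j)=1$ and $|\nabla^l\chi_j|\lesssim h^{-l}$ for $l\le\tau$. The function
\[
\bar u=Su+\sum_j(u-Su)(\tilde X_j)\,\chi_j
\]
agrees with $u$ at the landmarks, so $u=P_m\bar u$. By \eqref{eq:sobolev},
\[
\sum_j(u-Su)(\tilde X_j)^2\lesssim h^{-d}\sum_{l<\tau}h^{2l}\norm{u-Su}_l^2\lesssim h^{2\tau-2-d}\norm u_{\tau-1}^2 .
\]
The bumps have disjoint supports and $\norm{\chi_j}_\tau^2\lesssim h^{d-2\tau}$. Hence $\norm u_\tau\lesssim\norm{\bar u}_\tau\lesssim h^{-1}\norm u_{\tau-1}$. By the Cauchy--Schwarz inequality in the eigenbasis of $\Delta_M$, the ratio $\norm u_{j+1}/\norm u_j$ is nondecreasing in $j$. This gives $(ii)$.

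$(iii)$ Apply \eqref{eq:sobolev} to $u$ and to $\nabla u$, and use $(ii)$.
\end{proof}

The last proposition is the classical Rayleigh--Ritz analysis \citep{BO91}. We include the proof to show that its constants are uniform over $\mathcal P$.

\begin{proposition}\label{prop:ritz}
Suppose Assumptions~\ref{as:M}, \ref{as:rho}, \ref{as:k} and \eqref{eq:regular} hold. Let $(\mu_i,g_i)$ be the eigenpairs of $a$ relative to $b$ on $\Hk_m$.

\noindent$(i)$ $f\in C^1(M)$, and \eqref{eq:ritz} holds for a suitable sign of $g=g_\ell$.

\noindent$(ii)$ $1+\mu_i\gtrsim(1+i)^{2/d}$. If $|t-\lambda|\le1/(4B)$ and $i\ne\ell$, then $|\mu_i-t|\gtrsim1+\mu_i$.

\noindent$(iii)$ For $v\in\Hk_m$ and $j\in\{1,2\}$, $\norm v_j^2\lesssim\sum_i(1+\mu_i)^jb(v,g_i)^2$.
\end{proposition}
\begin{proof}
We have $b(u,u)\asymp\norm u_0^2$ and $(a+b)(u,u)\asymp\norm u_1^2$. The min-max principle and Weyl's law for $\Delta_M$ give $1+\lambda_i\asymp(1+i)^{2/d}$.

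\emph{Regularity.} If $(a+b)(w,\cdot)=b(\phi,\cdot)$ on $H^1(M)$, then $\norm w_1\lesssim\norm\phi_0$ and
\[
-\Delta_Mw=2\nabla\log\rho\cdot\nabla w+(\phi-w)/\rho .
\]
Hence $\norm w_2\lesssim\norm\phi_0$. For $w=f_i$ with $i\le\ell$ we have $\phi=(1+\lambda_i)f_i$, and the coefficients of this equation are bounded in $C^{s-1}$. Iterating the $L^2$ estimate for $\Delta_M$ gives $\norm{f_i}_{s+1}\lesssim1$. Iterating the $L^p$ estimate together with the Sobolev embedding bounds $f_i$ in $W^{2,p}$ for some $p>d$, and so in $C^1$.

\emph{The Ritz projector.} Let $R$ be the $(a+b)$-orthogonal projector onto $\Hk_m$. For $w\in H^j(M)$ with $1\le j\le\tau$,
\begin{equation}\label{eq:R}
\norm{w-Rw}_1\lesssim h^{j-1}\norm w_j,\qquad\norm{Rw}_j\lesssim\norm w_j,\qquad\norm{w-Rw}_0\lesssim h\norm{w-Rw}_1 .
\end{equation}
The first bound follows from Proposition~\ref{prop:space}$(i)$. With $u$ as in that statement, the second follows from $\norm{Rw-u}_j\lesssim h^{1-j}\norm{Rw-u}_1$. For the third, let $\phi=w-Rw$ and solve $(a+b)(z,\cdot)=b(\phi,\cdot)$. Then $b(\phi,\phi)=(a+b)(z-Rz,\phi)\lesssim h\norm\phi_0\norm\phi_1$.

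$(ii)$ The min-max principle gives $\mu_i\ge\lambda_i$ for all $i$. Applied to $R\operatorname{span}\{f_0,\dots,f_i\}$, it gives $\mu_i\le\lambda_i+Ch$ for $i\le\ell$. Both claims follow from these bounds and the gap in Assumption~\ref{as:rho}, once $m_0$ is large.

$(i)$ The identity $(a+b)(Rf,g_i)=(a+b)(f,g_i)$ can be written as
\[
(\mu_i-\lambda)\,b(Rf,g_i)=(1+\lambda)\,b(f-Rf,g_i).
\]
By $(ii)$, Bessel's inequality and \eqref{eq:R}, the component of $Rf$ orthogonal to $g$ has $H^1$ norm $O(\norm{f-Rf}_0)=O(h^{s+1})$. Since $b(Rf,Rf)=1+O(h^{s+1})$, we get $\norm{g-Rf}_1\lesssim h^{s+1}$ for a suitable sign of $g$. With \eqref{eq:R}, this gives the bounds on $g-f$. With Proposition~\ref{prop:space}$(ii)$, it also gives
\[
\norm g_{s+1}\le\norm{Rf}_{s+1}+Ch^{-s}\norm{g-Rf}_1\lesssim1 .
\]
Finally, $\mu_\ell-\lambda=(a-\lambda b)(g-f,g-f)=O(h^{2s})$.

$(iii)$ The case $j=1$ is the equivalence of norms. For $j=2$, put $\phi=\sum_i(1+\mu_i)b(v,g_i)g_i$ and solve $(a+b)(w,\cdot)=b(\phi,\cdot)$. Then $v=Rw$, so $\norm v_2\lesssim\norm w_2\lesssim\norm\phi_0$.
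\end{proof}

\end{document}
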